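# An Exact Capacity Face With Infinitely Many Corners for Cognitive and Multiple Access Channels With Common Message and a Listener

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a two-sender channel with a common message in which one receiver, the listener, observes the modulo-$p$ sum of the inputs and needs only the common message. Two models are treated: a cognitive radio channel with a listener and a multiple access channel with a listener. For both, coset codes are shown to be optimal on the face of the capacity region where the second input carries its full rate. We then evaluate this face when $p=3$ and the first sender uses any binary-input symmetric channel of capacity strictly between 0 and 1. The evaluation is exact near one end of the face, and on the whole face if that capacity is at least $17/18$. The capacity region has infinitely many corner points, and for large $k$ the $k$-th corner can be reached only by codes that essentially repeat each bit $k$ times. The converse uses the polynomial Freiman–Ruzsa theorem and a sharp information bound for binary vectors in ternary affine spaces.

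## I. INTRODUCTION

Superposition coding and binning achieve capacity in several channels whose senders share messages. Examples are the multiple access channel with common message (MACC) [2], its compound version [3], and some classes of cognitive radio channels [4]–[6]. Monemizadeh, Abed Hodtani and Fehri [1] proposed one region of this kind for the cognitive radio channel with common message (CRCC), with the aim of covering such models together. This raises the question of what optimal codes and capacity regions look like just outside the solved cases.

It is known that linear codes can outperform unstructured codes [7]–[9], and that the Han–Kobayashi and Marton regions can be strictly suboptimal [10], [11]. Some network capacities are noncomputable; see [12], which also reviews such results for two-user interference channels. General characterizations exist if auxiliary alphabets are left unbounded [13], [14]. These works do not provide a small channel whose capacity boundary can be written down and seen to lie beyond every finite-letter formula.

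We give such channels here. They arise from the CRCC or the MACC by adding a receiver that wants only the common message. We ask how fast the first sender can transmit without reducing the rate of the second, a coexistence question of the type studied in [6]. This determines a face of the capacity region. With one binary and one ternary input, the face has infinitely many corners, which we find exactly. We do not determine the rest of the region, and we make no such claim for the CRCC without a listener.

The converse relies on the theorem of Gowers, Green, Manners and Tao [15]. Sumset inequalities have been used in converses before, for example in [16]. Our Lemma 1 adapts the pigeonhole idea of the asymmetric Balog–Szemerédi–Gowers theorem [17, Sec. 2.6], and Lemma 3(a) uses a ternary form of an inequality of Samorodnitsky [18].

Section II describes the models and Section III states the theorems. Section IV treats related channels and finite-letter formulas, and Section V concludes. The proofs are in the appendices.

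## II. DEFINITIONS

Logarithms are to base 2, all alphabets are finite, and boldface letters denote $n$-tuples. Let $p$ be a prime and $L=\log p$. The inputs are $X_1\in\mathcal X_1\subseteq\mathbb F_p$ and $X_2\in\mathbb F_p$. Let $Z$ be the output of a memoryless channel $W(z|x_1)$ of capacity $C$. The received signals are

$$Y_0=X_1+X_2,\qquad Y_1=(Z,X_2),\qquad Y_2=X_2, \tag{1}$$

with addition in $\mathbb F_p$. The messages $M_0,M_1,M_2$ are independent and uniform, with rates $R_0,R_1,R_2$.

*Definition 1 (CRCC with a listener):* Sender 1 encodes $(M_0,M_1)$ and the cognitive sender 2 encodes $(M_0,M_1,M_2)$. Receiver $t$, $t=1,2$, decodes $(M_0,M_t)$ from $\mathbf Y_t$, as in [1]. In addition, a listener decodes $M_0$ from $\mathbf Y_0$.

*Definition 2 (MACC with a listener):* Sender $t$ encodes $(M_0,M_t)$. There are two receivers. One decodes all three messages from $\mathbf Y_1$, and the listener decodes $M_0$ from $\mathbf Y_0$.

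In each model, the capacity region $\mathcal C$ is the closure of the set of rate triples achievable with vanishing average error probability. Its *full-rate face* is

$$\mathcal F=\{(R_0,R_1,R_2)\in\mathcal C:\ R_0+R_2=L\}.$$

*Definition 3 (Coset capacity):* For an affine subspace $S\subseteq\mathbb F_p^n$ that meets $\mathcal X_1^n$, let $C(S)$ be the maximum of $I(\mathbf X_1;\mathbf Z)$ over inputs supported on $S\cap\mathcal X_1^n$. Let $\Phi$ be the least concave nondecreasing function on $[0,1]$ such that

$$\Phi\Big(\frac{\dim S}{n}\Big)\ge\frac{C(S)}{n}\quad\text{for all } n \text{ and } S. \tag{2}$$

We have $0\le\Phi(r)\le\min\{Lr,C\}$. Together with concavity and monotonicity, this makes $\Phi$ continuous.

## III. MAIN RESULTS

### A. Optimality of Coset Codes on the Full-Rate Face

*Theorem 1:* For channel (1), in either model, every point of $\mathcal C$ satisfies $R_0+R_2\le L$, and

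$$\mathcal F=\{(L(1-r),\,R_1,\,Lr):\ 0\le r\le1,\ 0\le R_1\le\Phi(r)\}. \tag{3}$$

*Proof:* See Appendix A.

### B. Explicit Description of the Face

From now on $p=3$, $\mathcal X_1=\{0,1\}$, and $\lambda=1/L=0.6309\ldots$. We assume that $0<C<1$ and that $W$ is symmetric, meaning $W(z|1)=W(\pi(z)|0)$ for an involution $\pi$.

Let $X$ be a uniform bit and let $Z_1,Z_2,\ldots$ be independent observations of $X$ through $W$. Put

$$e_k=H(X|Z_1,\ldots,Z_k),\qquad \tau_k=(k+1)e_k-ke_{k+1},$$

$$r_k=\frac{1-\lambda e_k}{k},\qquad \rho_k=\frac{1-e_k}{k}. \tag{4}$$

Appendix B shows that $\tau_k$ and $r_k$ decrease strictly to zero. Let $k_0$ be the least $k\ge1$ with $\tau_k\le1/9$. Since $\tau_1\le 2(1-C)$, we have $k_0=1$ whenever $C\ge17/18$.

*Theorem 2:* Let $p=3$ and let $W$ be binary-input symmetric with $0<C<1$. For every $k\ge k_0$, the graph of $\Phi$ over $[r_{k+1},r_k]$ is the segment joining $(r_{k+1},\rho_{k+1})$ to $(r_k,\rho_k)$. Its slope

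$$\alpha_k=\frac{1-\tau_k}{1-\lambda\tau_k} \tag{5}$$

increases strictly with $k$. Also, $\Phi=C$ on $[r_1,1]$. Consequently, in both models,

$$P_k=\Big(L-\frac{L-e_k}{k},\ \frac{1-e_k}{k},\ \frac{L-e_k}{k}\Big) \tag{6}$$

is a vertex of $\mathcal F$, and an extreme point of $\mathcal C$, for every $k>k_0$. If $k_0=1$, these statements determine all of $\mathcal F$.

*Proof:* See Appendix B.

For example, an erasure channel with erasure probability $\varepsilon$ has $e_k=\varepsilon^k$. If $0<\varepsilon\le1/18$, the upper boundary of the face in the $(R_2,R_1)$ plane is the infinite polygonal line through $(\log 3,\,1-\varepsilon)$ and the points

$$\Big(\frac{\log3-\varepsilon^k}{k},\ \frac{1-\varepsilon^k}{k}\Big),\qquad k=1,2,\ldots$$

### C. Necessity of Repetition

To reach $P_k$, sender 1 chooses a binary word in a coset of a ternary linear code and sends each bit $k$ times. The repetition cannot be avoided.

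*Theorem 3:* Under the assumptions of Theorem 2, fix $k>k_0$. Take any sequence of codes, in either model, with rates tending to $P_k$ and error probability tending to zero. Then there are random variables $\Gamma$ with $I(\mathbf X_1;\Gamma|M_0)=o(n)$ and the following property. Each value of $(M_0,\Gamma)$ determines disjoint sets of $k$ time indices, on each of which $\mathbf X_1$ is confined to one word and its complement. On average these sets cover $n-o(n)$ indices.

*Proof:* See Appendix C.

## IV. RAMIFICATIONS OF MAIN RESULTS

The assumptions of Theorem 2 are in force in this section.

### A. Multiple Access Channel With Common Message

*Remark 1:* In Definition 2, setting any one rate to zero leaves a solved problem. With $R_0=0$ it is a multiple access channel. With $R_1=0$ or $R_2=0$ it is the cognitive channel of [4, Theorem 4]. Thus all three coordinate sections of $\mathcal C$ have single-letter descriptions.

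*Remark 2:* Plain superposition coding takes $X_1,X_2$ independent given a cloud center $U$, and requires

$$R_0\le I(U;Y_0),\qquad R_1\le I(X_1;Z|U),\qquad R_2\le H(X_2|U).$$

On $\mathcal F$ this forces $H(Y_0|U)=H(X_2|U)=Lr$. So $X_2$ is uniform for each value of $U$ at which $X_1$ is not constant, and these values have total probability at most $r$. Hence $R_1\le Cr$. In contrast, $\Phi(r)/r\to1$ as $r\to0$.

### B. Cognitive Radio Channel Without the Listener

*Remark 3:* If the listener is removed from Definition 1, the face becomes the rectangle $0\le R_1\le C$. Separate coding achieves it, and (A-2)–(A-4) give the converse. The corners are therefore caused by the additional demand for the common message.

### C. X Channel and Three-User Interference Channel

*Remark 4:* In Definition 2, withhold $M_0$ from sender 1 and do not require it at $\mathbf Y_1$. This gives a two-user X channel with one of its four rates set to zero. The code and the converse of Appendix A apply unchanged, so Theorems 1–3 hold for it.

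*Remark 5:* Theorems 1–3 also hold for the three-user interference channel with outputs $Z$, $X_2$ and $X_0+X_1+X_2$, where a third sender encodes $M_0$ into $X_0\in\mathbb F_3$. That sender transmits the vector $u$ of Appendix A. In the converse, Fano's inequality gives $H(\mathbf X_1+\mathbf X_2)\le n(L-R_0)+o(n)$, and the remaining steps are the same. This is a many-to-one channel, a class for which the existence of single-letter formulas was discussed in [19].

### D. Finite-Letter Formulas

Call a region *finite-letter* if it is defined by a finite expression built from rates, distributions on fixed finite alphabets, their entropies, real constants, arithmetic, inequalities, logical connectives and quantifiers over these variables. This allows any fixed number of channel uses and of bounded auxiliary variables, together with Markov constraints, closures and convex hulls.

*Remark 6:* The region $\mathcal C$ is not finite-letter. A finite-letter region is definable in the real field with exponentiation. By Wilkie's theorem [20], every definable subset of the line is a finite union of points and intervals. If $\mathcal C$ were definable, so would be the set of $R_2$-coordinates in $(0,Lr_{k_0})$ of the extreme points of $\mathcal F$. By Theorem 2 this set is $\{Lr_k:k>k_0\}$, a contradiction.

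Definability was applied to a different capacity problem in [21]. The remark does not exclude formulas with unbounded auxiliary alphabets, such as those of [13], [14].

### E. Very Noisy Channels

*Remark 7:* Theorem 2 is false in general with $k_0$ replaced by 1. Take an erasure channel with $\varepsilon>2/3$, let $s$ be a multiple of 6, and let $A$ be uniform on the binary vectors of length $s$ whose sum is $0$ modulo 3. There are $2^s(1+2^{1-s})/3$ of these, so

$$H(A)=s-L+\eta,\qquad \eta=\log(1+2^{1-s}).$$

Also $I(A;\mathbf Z)=s(1-\varepsilon)-D$, where $D$ is the divergence of the output law from the output law for uniform inputs. The likelihood ratio is $(1+2\,\mathrm{Re}\,\zeta)/(1+2^{1-s})$, where $|\zeta|=2^{-j}$ when $j$ symbols are erased. Bounding divergence by $\chi^2$ gives $D\le4(1-3\varepsilon/4)^s\log e=o(\eta)$. Lemma 2 in Appendix B yields

$$\Phi\big(r_1-\lambda(\eta+D)/s\big)\ge\rho_1-D/s.$$

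For large $s$ this point lies strictly above the segment of slope $\alpha_1>0$ ending at $(r_1,\rho_1)$.

## V. CONCLUSION

For the modulo-sum channel (1), coset codes are optimal on the full-rate face of both the CRCC and the MACC with a listener. With a ternary sum and any binary symmetric-output link of capacity in $(0,1)$, this face has infinitely many explicit corners, each requiring a different repetition length. The region away from the face remains open, as does the range $r_{k_0}<r<r_1$ when $k_0>1$.

## APPENDIX A
## PROOF OF THEOREM 1

For random vectors in $\mathbb F_p^n$, let

$$d[X;Y]=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y),$$

where $X',Y'$ are independent copies of $X,Y$. We use the following result [15, Theorem 1.3]: *there is a constant $c_p$, depending only on $p$, such that every $X$ admits a subspace $V$ with $d[X;U_V]\le c_p\,d[X;X]$, where $U_V$ is uniform on $V$.*

We have $d[X;U_V]=H(X\bmod V)+\frac12(\log|V|-H(X))$ and $H(X)\le H(X\bmod V)+\log|V|$. So this subspace satisfies

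$$H(X\bmod V)\le2c_p\,d[X;X],\qquad \log|V|\le H(X)+2c_p\,d[X;X]. \tag{A-1}$$

*Lemma 1:* Let $A,B$ be jointly distributed in $\mathbb F_p^n$, and let $N\ge1$ be an integer. Put

$$\delta=I(A;B)+I(A;A+B),\qquad \theta=nL/N+2^N\delta.$$

There are a random variable $\Lambda$ and affine subspaces $S_\Lambda$, determined by $\Lambda$, such that $A\in S_\Lambda$ and

$$I(A;\Lambda)\le(2c_p+1)\theta,\qquad L\,\mathbb E\dim S_\Lambda\le H(B)+2c_p\theta.$$

*Proof:* Form a two-sided Markov chain $(B_i)$ with $(B_0,B_1)=(B,A+B)$, in which $(B_i,B_{i+1})$ and $(B_i,B_{i-1})$ have this same law for every even $i$. Its law is invariant under $i\mapsto i+2$ and $i\mapsto-i$.

Let $D_i=B_i-B_{i-1}$. Then $D_1=A$, and each $D_i$ is distributed as $A$ or $-A$. For even $\ell>0$, the Markov property gives

$$H(B_0,D_1,\ldots,D_\ell)=H(B)+\tfrac\ell2\big[H(A|B)+H(A|A+B)\big]=H(B_0)+\sum_{i=1}^{\ell}H(D_i)-\tfrac{\ell\delta}{2}.$$

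Hence any two disjoint subfamilies of $B_0,D_1,\ldots,D_\ell$ have mutual information at most $\ell\delta/2$.

Let $H_\ell=H(B_\ell|B_0)$. For even $\ell$ we have $0\le H_\ell\le H(B)\le nL$. By telescoping, some $\ell\in\{2,4,8,\ldots,2^N\}$ satisfies $H_{2\ell}-H_\ell\le nL/N$. For this $\ell$,

$$H(B_\ell-B_{-\ell}|B_0)\le H(B_{2\ell}-B_0)=H_{2\ell}+I(B_0;B_{2\ell}-B_0)\le H_{2\ell}+\ell\delta\le H_\ell+\theta.$$

Given $B_0=b$, the vectors $B_\ell$ and $B_{-\ell}$ are independent copies of one random vector $X_b$. The last display says that $d[X_b;X_b]$ has average at most $\theta$. Applying (A-1) for each $b$ gives subspaces $V_b$ with

$$H(B_\ell\bmod V_{B_0}\,|\,B_0)\le2c_p\theta,\qquad \mathbb E\log|V_{B_0}|\le H(B)+2c_p\theta.$$

Set $\Lambda=(B_0,\ B_\ell-B_1,\ B_\ell\bmod V_{B_0})$. Since $A=B_\ell-B_0-(B_\ell-B_1)$, the vector $A$ lies in a coset of $V_{B_0}$ determined by $\Lambda$. Finally,

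$$I(A;\Lambda)\le I(D_1;B_0,D_2+\cdots+D_\ell)+2c_p\theta\le(2c_p+1)\theta.\qquad∎$$

**Converse:** Consider codes with vanishing error probability and rates tending to $(R_0,R_1,R_2)$. In both models,

$$\max\{H(\mathbf Y_0|M_0),\,H(\mathbf X_2|M_0)\}\le n(L-R_0)+o(n). \tag{A-2}$$

The bound for $\mathbf Y_0$ is Fano's inequality at the listener. In Definition 1, the bound for $\mathbf X_2$ is Fano's inequality at receiver 2. In Definition 2, the inputs are independent given $M_0$, so $H(\mathbf X_2|M_0)\le H(\mathbf Y_0|M_0)$.

In both models $M_1$ and $M_2$ can be decoded from $\mathbf Y_1$. Since $\mathbf Z$ depends on the messages only through $\mathbf X_1$,

$$nR_2-o(n)\le H(\mathbf X_2|M_0M_1)\le H(\mathbf X_2|M_0\mathbf X_1)=H(\mathbf Y_0|M_0\mathbf X_1), \tag{A-3}$$

$$nR_1-o(n)\le I(M_1;\mathbf X_2|M_0)+I(\mathbf X_1;\mathbf Z|M_0). \tag{A-4}$$

Inequalities (A-2) and (A-3) give $R_0+R_2\le L$.

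Suppose equality holds, and write $R_2=Lr$. Then $H(\mathbf X_2|M_0)=nLr+o(n)$, and each of

$$I(M_1;\mathbf X_2|M_0),\qquad I(\mathbf X_1;\mathbf X_2|M_0),\qquad I(\mathbf X_1;\mathbf Y_0|M_0)$$

is $o(n)$. Apply Lemma 1 to $(\mathbf X_1,\mathbf X_2)$ given each value of $M_0$, generating $\Lambda$ independently of the channel noise. Let $N\to\infty$ slowly enough that the average of $\theta$ is $o(n)$. We obtain an affine subspace $S\ni\mathbf X_1$, determined by $(M_0,\Lambda)$, with

$$I(\mathbf X_1;\Lambda|M_0)=o(n),\qquad \mathbb E\dim S\le nr+o(n). \tag{A-5}$$

By (A-4) and data processing,

$$nR_1\le I(\mathbf X_1;\mathbf Z|M_0\Lambda)+I(\mathbf X_1;\Lambda|M_0)+o(n)\le\mathbb E\,C(S)+o(n). \tag{A-6}$$

Now (2), Jensen's inequality, and the monotonicity and continuity of $\Phi$ give $R_1\le\Phi(r)$.

**Achievability:** Fix $S=a+V\subseteq\mathbb F_p^n$ and a complement $V^*$ of $V$, and code over many blocks of length $n$. In each block, sender 2 transmits $u+v$, where $u\in V^*$ carries the common message and $v\in V$ carries its private message. Both are recovered from $\mathbf X_2$. Sender 1 uses a capacity-achieving code for the block channel with input alphabet $S\cap\mathcal X_1^n$. The listener recovers $u$ from $\mathbf Y_0-a$ modulo $V$.

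This achieves $R_1=C(S)/n$ at $r=\dim S/n$, so the upper boundary of $\mathcal F$ satisfies (2). The boundary is concave by time sharing. It attains its largest possible value $C$ at $r=1$, so it is nondecreasing. It is therefore at least $\Phi$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Throughout, $\mathbf Z$ denotes the output of $W$ for the binary input vector $A$.

**Binning:**

*Lemma 2:* If $S\subseteq\mathbb F_3^n$ is affine, $\dim S\ge1$, and $A\in S\cap\{0,1\}^n$, then

$$\Phi\Big(\frac{\dim S-\lambda H(A|\mathbf Z)}{n}\Big)\ge\frac{I(A;\mathbf Z)}{n}.$$

*Proof:* Let $V$ be the direction of $S$, and take $m$ independent copies of $(A,\mathbf Z)$. For small $\gamma>0$, put $t=\lceil\lambda m(H(A|\mathbf Z)+\gamma)\rceil$. Some $\dim S$ binary coordinates determine $A$, so $H(A)\le\dim S$, and $t\le m\dim S$ for large $m$.

Choose a uniformly random subspace $V_0\subseteq V^m$ of codimension $t$, and let $\Sigma=A^m\bmod V_0$. Two distinct points of $S^m$ lie in the same coset with probability at most $3^{-t}$. With probability tending to one, $A^m$ lies in a list, determined by $\mathbf Z^m$, of at most $2^{m(H(A|\mathbf Z)+\gamma/2)}$ conditionally typical sequences. By the union bound and Fano's inequality, some $V_0$ gives $H(A^m|\mathbf Z^m\Sigma)=o(m)$. Then

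$$I(A^m;\mathbf Z^m|\Sigma)\ge mH(A)-tL-o(m)=m\big(I(A;\mathbf Z)-\gamma\big)-o(m).$$

Some coset of $V_0$ attains this value, and its dimension is $m\dim S-t$. Use the monotonicity of $\Phi$, and let $m\to\infty$ and then $\gamma\to0$. ∎

Take $n=k$, $S=\{(a,\ldots,a):a\in\mathbb F_3\}$, and a uniform repeated bit. Lemma 2 gives

$$\Phi(r_k)\ge\rho_k\quad\text{for all }k\ge1. \tag{B-1}$$

Since $\rho_1=C$, we have $\Phi=C$ on $[r_1,1]$.

**Binary vectors in ternary spaces:** Fix a subspace $V\subseteq\mathbb F_3^n$, and call the elements of $V^\perp$ *checks*. For a coordinate set $T$, let $V_T$ be the projection of $V$ onto $T$. Define:

- $\mathrm{rk}(T)=\dim V_T$.
- $\nu(T)=|T|-\mathrm{rk}(T)$, the dimension of the space of checks supported in $T$.
- $\mu(T)$, the logarithm of the largest number of binary vectors in a coset of $V_T$.
- $h_T(u)=\mathbb E\,\nu(T_u)$, where $T_u$ retains each element of $T$ independently with probability $u$.

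Some $\mathrm{rk}(T)$ coordinates determine a vector in a coset of $V_T$, so $\mu(T)\le\mathrm{rk}(T)$. Call $T$ *sparse* if $\nu(Q)\le|Q|/3$ for all $Q\subseteq T$.

*Lemma 3:*

(a) $\mu(T)\le|T|-L\nu(T)+L\,h_T(\lambda)$.

(b) If $T$ is sparse and $0<u\le v\le1$, then $h_T(u)\le(u/v)^3h_T(v)$.

(c) If $T$ is not sparse and supports no check of weight 1 or 2, then some nonempty $Q\subseteq T$ has $\mu(Q)\le0.94\,\mathrm{rk}(Q)$.

*Proof:* (a) Expand the indicator of a coset in additive characters, and average it over $\{0,1\}^T$. A primitive cube root of unity $\omega$ satisfies $|1+\omega|/2=1/2$. The number of binary vectors in the coset is therefore at most

$$2^{|T|}\,3^{-\nu(T)}\sum_c2^{-\mathrm{wt}(c)}=2^{|T|}\,3^{-\nu(T)}\,\mathbb E\,3^{\nu(T_{1/2})},$$

where $c$ runs over the checks supported in $T$.

It remains to show that $\log_3\mathbb E\,3^{f(T_{1/2})}\le\mathbb E f(T_\lambda)$ for every set function $f$ whose one-element increments lie in $[0,1]$. Use induction on $|T|$. Let $G_0$ and $G_1$ be the left side conditioned on a fixed element being absent or present. Then $0\le G_1-G_0\le1$. By convexity, $\log_3((1+3^x)/2)\le\lambda x$ on $[0,1]$. So the left side is at most $(1-\lambda)G_0+\lambda G_1$, and the induction hypothesis applies to both terms.

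(b) For $Q\subseteq T$, let $Q^\circ$ be the union of the supports of the checks supported in $Q$. Deleting $i\in Q$ lowers $\nu(Q)$ by one exactly when $i\in Q^\circ$, and otherwise leaves it unchanged. Also $\nu(Q)=\nu(Q^\circ)\le|Q^\circ|/3$. Differentiating the expectation (the Margulis–Russo formula) gives

$$u\,h_T'(u)=\mathbb E\,|(T_u)^\circ|\ge3h_T(u).$$

Hence $h_T(u)/u^3$ is nondecreasing.

(c) Take a minimal $Q\subseteq T$ with $q:=\nu(Q)>|Q|/3$. Then $|Q|\le3q-1$. The case $q=1$ would give a check of weight 1 or 2, so $q\ge2$ and

$$\mathrm{rk}(Q)\le2q-1\le3(q-1).$$

Delete one element of $Q^\circ$ to obtain $Q'$. This set is sparse, has $\nu(Q')=q-1$, and has the same rank as $Q$. Projection onto $Q'$ is thus injective on cosets of $V_Q$. By (a), and by (b) with $v=1$,

$$\mu(Q)\le\mu(Q')\le\mathrm{rk}(Q)-\big[L(1-\lambda^3)-1\big](q-1).$$

The bracket equals $0.1868\ldots>0.18$, which proves the claim. ∎

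**The information bound:** For an integer $s\ge1$, put

$$\hat e_s=\min\{e_s,1/9\},\qquad g_\alpha(s)=1-\alpha-(1-\alpha\lambda)\hat e_s.$$

*Lemma 4:* Let $0.94\le\alpha\le1$ and let $S\subseteq\mathbb F_3^n$ be affine. The coordinates can be partitioned into sets $J,K_1,\ldots,K_m$ such that every random $A\in S\cap\{0,1\}^n$ has the following two properties. Given $A_J$, each $A_{K_j}$ is confined to one word and its complement. Moreover,

$$I(A;\mathbf Z)\le\alpha\dim S+\sum_{j=1}^m g_\alpha(|K_j|). \tag{B-2}$$

*Proof:* *Step 1: the partition.* Let $V$ be the direction of $S$. Choose an inclusion-maximal set $J$ with $\mu(J)\le\alpha\,\mathrm{rk}(J)$; the empty set satisfies this inequality. Let $V'=\{v\in V:v_J=0\}$, and use primes for quantities defined by $V'$. For $Q$ disjoint from $J$,

$$\mathrm{rk}(J\cup Q)=\mathrm{rk}(J)+\mathrm{rk}'(Q),\qquad \mu(J\cup Q)\le\mu(J)+\mu'(Q).$$

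The maximality of $J$ therefore gives

$$\mu'(Q)>\alpha\,\mathrm{rk}'(Q)\quad\text{for every nonempty }Q\subseteq J^c. \tag{B-3}$$

In particular, no coordinate outside $J$ vanishes identically on $V'$. Group these coordinates into classes $K_1,\ldots,K_m$, two being in the same class when they are proportional on $V'$. Let $s_j=|K_j|$, and let $T$ contain one representative of each class.

The set $T$ supports no check of $V'$ of weight 1 or 2. By (B-3) and Lemma 3(c), it is sparse for $V'$. Write $t=\nu'(T)$ and $h(u)=\mathbb E\,\nu'(T_u)$. Then

$$\dim S=\mathrm{rk}(J)+m-t. \tag{B-4}$$

Given $A_J$, the vector $A$ lies in a coset of $V'$, so any two bits in one class determine each other. Each bit therefore equals its representative up to a fixed complementation. This is the first property.

*Step 2: comparison with erasures.* By the symmetry of $W$, given $A_J$ the class $K_j$ acts on its representative as a symmetric channel of capacity $1-e_{s_j}$.

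A binary-input symmetric channel of capacity $C'$ satisfies $I(X;Z)\le C'H(X)$ for every input law; compare [22]. For a binary symmetric channel this holds because $I(X;Z)$ is a convex function of $H(X)$, by Mrs. Gerber's lemma [23]. A general symmetric channel is a mixture of these, with the component known at the output.

Apply this inequality to one class, conditionally on $A_J$ and the outputs of all other classes. By the chain rule, replacing its channel with an erasure channel of capacity $1-\hat e_{s_j}$ cannot decrease the total mutual information. Make the replacement for each class in turn.

Let $\Omega\subseteq T$ be the resulting unerased set. It contains the representatives independently, with probabilities $1-\hat e_{s_j}\ge8/9$. Put $I'=I(A;\mathbf Z|A_J)$. Since $\mu'\le\mathrm{rk}'$ and $\nu'$ is monotone,

$$I'\le\mathbb E\,\mathrm{rk}'(\Omega)\le\sum_j(1-\hat e_{s_j})-h(8/9). \tag{B-5}$$

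*Step 3: combination with the counting bound.* Lemma 3(a) gives a second estimate,

$$I'\le H(A_T|A_J)\le m-Lt+L\,h(\lambda). \tag{B-6}$$

Add (B-5) and (B-6) with weights $1-\alpha\lambda$ and $\alpha\lambda$:

$$I'\le\alpha(m-t)+\sum_jg_\alpha(s_j)+\alpha h(\lambda)-(1-\alpha\lambda)h(8/9).$$

By Lemma 3(b), $\alpha h(\lambda)\le(9\lambda/8)^3h(8/9)$. Since

$$(9\lambda/8)^3<0.36<1-\lambda\le1-\alpha\lambda,$$

the last two terms have a nonpositive sum. Finally,

$$I(A;\mathbf Z)\le H(A_J)+I'\le\alpha\,\mathrm{rk}(J)+I',$$

and (B-4) gives (B-2). ∎

**Evaluation:** With $e_0=1$, we have

$$e_{k-1}-2e_k+e_{k+1}=I(Z_k;Z_{k+1}|Z_1,\ldots,Z_{k-1})>0.$$

The inequality is strict because $C<1$ leaves $X$ uncertain with positive probability, and $C>0$ makes two observations of an uncertain bit dependent. Also $e_k\to0$ exponentially, since the two rows of $W$ differ. Thus $e_k$ is strictly convex and strictly decreasing. The identity

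$$\tau_{k-1}-\tau_k=k(e_{k-1}-2e_k+e_{k+1})$$

shows that $\tau_k$ decreases strictly from $\tau_0=1$ to $0$.

From (4),

$$k(k+1)(\rho_k-\rho_{k+1})=1-\tau_k,\qquad k(k+1)(r_k-r_{k+1})=1-\lambda\tau_k.$$

So $r_k$ decreases strictly, and the line through $(r_k,\rho_k)$ and $(r_{k+1},\rho_{k+1})$ has the slope (5), which increases strictly to 1. Write this line as $\alpha_kr+\beta_k$.

Fix $k\ge k_0$. Then $\alpha_k\ge8/(9-\lambda)>0.94$. The sequence

$$G(s)=s(\rho_s-\alpha_kr_s)=1-\alpha_k-(1-\alpha_k\lambda)e_s=(1-\alpha_k\lambda)(\tau_k-e_s)$$

is strictly increasing and strictly concave, and it equals $\beta_ks$ at $s=k$ and $s=k+1$. Hence $\beta_k>0$, and $G(s)<\beta_ks$ for every other $s$.

If $e_s\le1/9$, then $g_{\alpha_k}(s)=G(s)$. Otherwise $g_{\alpha_k}(s)=(1-\alpha_k\lambda)(\tau_k-1/9)\le0$. In all cases,

$$g_{\alpha_k}(s)\le\beta_ks,\quad\text{with equality only if }s\in\{k,k+1\}. \tag{B-7}$$

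Lemma 4 now gives $C(S)\le\alpha_k\dim S+\beta_kn$ for every $n$ and $S$. Thus $\Phi(r)\le\alpha_kr+\beta_k$. By (B-1) and concavity, equality holds on $[r_{k+1},r_k]$. The statements about $\mathcal F$ follow from Theorem 1. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Let $\alpha=(\alpha_{k-1}+\alpha_k)/2$ and $\beta=(\beta_{k-1}+\beta_k)/2$, so that $\rho_k=\alpha r_k+\beta$. The function $g_\alpha$ is affine in $\alpha$. Averaging (B-7) for $k-1$ and $k$ therefore gives $g_\alpha(s)\le\beta s$, strictly for $s\ne k$. Since $g_\alpha$ is bounded, there is $c\in(0,\beta]$ such that $g_\alpha(s)\le(\beta-c)s$ for all $s\ne k$.

Take $\Lambda$ and $S$ from (A-5), and partition the coordinates of each $S$ by Lemma 4. Let $b(S)$ be the number of coordinates that lie in $J$ or in a class of size other than $k$. Then

$$C(S)\le\alpha\dim S+\beta n-c\,b(S).$$

By (A-5) and (A-6),

$$n\rho_k\le n(\alpha r_k+\beta)-c\,\mathbb E\,b(S)+o(n),$$

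so $\mathbb E\,b(S)=o(n)$. Put $\Gamma=(\Lambda,(\mathbf X_1)_J)$. Then

$$I(\mathbf X_1;\Gamma|M_0)\le I(\mathbf X_1;\Lambda|M_0)+\mathbb E|J|=o(n).$$

By Lemma 4, the classes of size $k$ have the required property. ∎
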